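\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\0{\boldsymbol{0}}
\def\g{\boldsymbol{g}}
\def\bu{\boldsymbol{u}}
\def\w{\boldsymbol{w}}
\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
\def\B{\mathcal{B}}
\def\R{\mathbb{R}}
\def\Reg{\mathcal{R}}
\def\Nin{\mathcal{N}_i^{\mathrm{in}}}

\title{A Short Convergence Proof for Distance-Filtered Distributed Optimization Despite Byzantine Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Byzantine-resilient distributed optimization, the regular agents of a network try to minimize the average of their convex cost functions while the other agents send arbitrary messages. Kuwaranancharoen, Xin and Sundaram proposed two algorithms for the multi-dimensional problem, and proved that both drive the regular agents to an explicit ball containing the true minimizer. Their proof divides the state space into three regions, studies the gradient step by trigonometry, and tracks the states with a nonlinear comparison sequence. In this paper, we give a short, self-contained proof that needs none of these devices. It rests on (1) a norm identity, which shows that subgradients point uniformly outward beyond the ball, and (2) a single potential, equal to the largest distance from the center plus all future filtering errors. We obtain the same radius for all vanishing step-sizes with divergent sum. The argument also gives a second radius that is never larger and can be smaller by an arbitrarily large factor.
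\end{abstract}

\section{Introduction}

Distributed subgradient methods let a network minimize an average of local cost functions by alternating local averaging with local gradient steps \cite{NO}. A single agent that disregards the protocol can steer such a method to any point it likes, and in the presence of such \emph{Byzantine} agents no algorithm can guarantee the exact optimum in general \cite{SG,SV}. The goal is therefore to confine the regular agents to a region around the true minimizer. For functions of one variable, the works \cite{SG,SV} achieve this by discarding extreme values, in the manner of resilient consensus algorithms \cite{ZS,LZKS}.

For functions of several variables, many guarantees require additional structure. The papers \cite{YB,FYB} assume i.i.d.\ data, the work \cite{GDV} assumes redundancy among the local functions, and the work \cite{KS} obtains geometric rates for smooth, strongly convex functions. Kuwaranancharoen, Xin and Sundaram treat general convex functions with bounded subgradients by filtering states according to their distance from an \emph{auxiliary point}. That point is computed beforehand in \cite{KXS20}, and alongside the optimization in \cite{KXS}. The main result of the latter paper, \cite[Theorem~4.11]{KXS}, says that all regular states approach an explicit ball around the limiting auxiliary point. Its proof, the only one of which we are aware, passes through twelve lemmas and propositions.

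In this paper, we prove the theorem in full from four short statements. The argument differs from that of \cite{KXS} in three ways. First, we never show that a ball is invariant under the gradient step. We establish descent outside a slightly smaller ball and let the vanishing step-size absorb any overshoot, which makes the three-region analysis of \cite{KXS20,KXS} unnecessary. Second, we track distances rather than their squares. Disagreement about the auxiliary point then enters additively, so all of its future effect can be included in the potential. This removes the comparison sequence, the proof that it is bounded, and its finite-time analysis. Third, one norm identity and the Cauchy--Schwarz inequality replace the geometry of tangent lines and sums of angles.

Several ingredients are inherited. The bound for the distance filter, the lower bound on subgradients, and the observation that subgradients point outward beyond the ball come from \cite{KXS20,KXS}. The analysis of the auxiliary points is the shrinking-sets argument of \cite{ZS,LZKS,SG}. We reprove what we need of these. The norm identity is a form of the classical symmetry lemma for inversion in a sphere \cite[Chapter~1]{ABR}. Allowing a vanishing overshoot is standard for the centralized subgradient method \cite[Chapter~2]{Shor}, and absorbing summable errors into a potential is standard for almost monotone sequences \cite{RS}.

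Section~\ref{sec:notation} fixes notation and states the problem, and Section~\ref{sec:alg} recalls the algorithms. Section~\ref{sec:results} contains the assumptions, the theorem and its proof, with short supporting proofs in the appendices. Section~\ref{sec:discussion} compares the two proofs and sharpens the radius, and Section~\ref{sec:conclusion} concludes.

\section{Mathematical Notation and Problem Formulation}
\label{sec:notation}

\subsection{Linear Algebra and Convexity}
We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\angle(\cdot,\cdot)$ for the Euclidean inner product, norm and angle on $\R^d$. The $\ell$-th component of $\x$ is $x^{(\ell)}$, and $\B(\x,s)$ is the closed ball with center $\x$ and radius $s$. We use three textbook facts about a convex function $f:\R^d\to\R$: it is continuous; its subdifferential $\partial f(\x)$ is never empty; and if one of its sublevel sets is non-empty and bounded, then all of them are bounded \cite[Corollary~10.1.1, Theorem~23.4, Corollary~8.7.1]{Roc}. No other outside result is needed.

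\subsection{Graph Theory}
The network is a finite directed graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$, in which node $v_i$ receives messages from its set of in-neighbors $\Nin$.

\begin{definition}[$r$-robust graph \cite{ZS,LZKS}]
The graph $\mathcal{G}$ is $r$-robust if, among any two disjoint non-empty sets of nodes, one contains a node with at least $r$ in-neighbors outside that set.
\end{definition}

\subsection{Adversarial Behavior}
The nodes are split into a set $\mathcal{A}$ of Byzantine nodes and a non-empty set $\Reg$ of regular nodes. Regular nodes follow the algorithm. A Byzantine node may send anything, including different messages to different nodes.

\begin{definition}[$F$-local model]
The set $\mathcal{A}$ is $F$-local if no regular node has more than $F$ in-neighbors in $\mathcal{A}$.
\end{definition}

\subsection{Problem Formulation}
Each regular node $v_i$ holds a convex function $f_i:\R^d\to\R$. Without knowing $\mathcal{A}$, the regular nodes seek an approximate solution of
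\begin{equation}
  \min_{\x\in\R^d}\ \frac{1}{|\Reg|}\sum_{v_i\in\Reg} f_i(\x). \label{eq:problem}
\end{equation}

\section{Resilient Distributed Optimization Algorithms}
\label{sec:alg}

Every filter in \cite{KXS} is built from one operation. Suppose that node $v_i$ has a real number of its own and compares it with numbers associated with its in-neighbors. To \emph{trim from above} is to discard the $F$ largest of the numbers that strictly exceed its own, or all of them if there are fewer than $F$, with ties resolved arbitrarily. \emph{Trimming from below} is defined symmetrically. A node never discards its own number.

Each regular node $v_i$ keeps a state $\x_i[k]\in\R^d$ and an auxiliary point $\y_i[k]\in\R^d$. In \cite{KXS} both start at an approximate minimizer of $f_i$; here the initial values are arbitrary. In \textbf{Algorithm~1} (Simultaneous Distance-MinMax Filtering Dynamics), node $v_i$ performs the following steps at each time $k=0,1,2,\ldots$

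\begin{itemize}
\item \textbf{Step I (Communication).} It sends out $\x_i[k]$ and $\y_i[k]$, and receives $\x_j[k]$ and $\y_j[k]$ from each $v_j\in\Nin$. When $v_j$ is Byzantine, these symbols stand for whatever $v_i$ receives.

\item \textbf{Step II (Filtering and averaging).} It trims the distances $\|\x_j[k]-\y_i[k]\|$, $v_j\in\Nin\cup\{v_i\}$, from above and drops the corresponding states (the \emph{distance filter}). Among the states that are left, it trims each component from above and below, and drops every state that loses a component (the \emph{min-max filter}). It takes $\z_i[k]$ to be a convex combination of the remaining states.

\item \textbf{Step III (Gradient update).} It picks $\g_i[k]\in\partial f_i(\z_i[k])$ and sets
\[
  \x_i[k+1]=\z_i[k]-\eta[k]\,\g_i[k].
\]

\item \textbf{Step IV (Auxiliary point update).} For each $\ell$, it trims the numbers $y_j^{(\ell)}[k]$, $v_j\in\Nin\cup\{v_i\}$, from above and below, and takes $y_i^{(\ell)}[k+1]$ to be a convex combination of those it keeps.
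\end{itemize}

\textbf{Algorithm~2} (Simultaneous Distance Filtering Dynamics) omits the min-max filter. The only property of Step~II that we use is that $\z_i[k]$ is a convex combination of states that pass the distance filter, so one proof covers both algorithms.

\section{Assumptions and Main Results}
\label{sec:results}

Throughout, we fix an arbitrary execution of either algorithm, including all Byzantine messages.

\subsection{Assumptions}

\begin{assumption}\label{as:convex}
For each $v_i\in\Reg$, the function $f_i$ is convex and has a non-empty, bounded set of minimizers. We fix any one of them and call it $\x_i^*$.
\end{assumption}

\begin{assumption}\label{as:bounded}
For some $L>0$, all subgradients of the functions $f_i$, $v_i\in\Reg$, have norm at most $L$.
\end{assumption}

\begin{assumption}\label{as:step}
The step-sizes are positive, $\eta[k]\to0$, and $\sum_k\eta[k]=\infty$.
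\end{assumption}

\begin{assumption}\label{as:graph}
The set $\mathcal{A}$ is $F$-local and the graph $\mathcal{G}$ is $(2F+1)$-robust.
\end{assumption}

\begin{assumption}\label{as:weights}
For some $\omega\in(0,1]$, every number kept in Step~IV receives weight at least $\omega$.
\end{assumption}

\begin{remark}
The hypotheses of \cite[Theorem~4.11]{KXS} imply these assumptions. That theorem takes $\eta[k]=c_1/(k+c_2)$ with $c_1,c_2>0$, bounds the weights in Step~II from below as well, and asks for a $((2d+1)F+1)$-robust graph in the case of Algorithm~1.
\end{remark}

\subsection{Analysis of the Auxiliary Points}

We begin with the property of trimming that serves both Step~II and Step~IV.

\begin{lemma}\label{lem:trim}
Suppose $\mathcal{A}$ is $F$-local. If a regular node $v_i$ trims from above a family of numbers indexed by $\Nin\cup\{v_i\}$, then no number it keeps exceeds the largest number $M$ of a regular node in that family. The symmetric statement holds for trimming from below.
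\end{lemma}

\begin{proof}
The numbers exceeding $M$ belong to Byzantine nodes, so there are at most $F$ of them. They are larger than all the others, including that of $v_i$, and hence are all discarded.
\end{proof}

The next proposition contains everything we need about the auxiliary points. It is proved in Appendix~\ref{app:aux}.

\begin{proposition}\label{prop:aux}
Suppose Assumptions~\ref{as:graph} and \ref{as:weights} hold. Then there is a point $\y[\infty]\in\R^d$ for which the errors $e[k]:=\max_{v_i\in\Reg}\|\y_i[k]-\y[\infty]\|$ satisfy $\sum_k e[k]<\infty$.
\end{proposition}

\subsection{The Region of Convergence}

We now recall the radius of \cite{KXS}. For $v_i\in\Reg$ and $\epsilon>0$, Assumption~\ref{as:convex} lets us choose a finite $\delta_i(\epsilon)>0$ with
\[
  \mathcal{C}_i(\epsilon):=\{\x: f_i(\x)\le f_i(\x_i^*)+\epsilon\}\subseteq\B(\x_i^*,\delta_i(\epsilon)).
\]
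The following consequence of convexity is proved in Appendix~\ref{app:angle}.

\begin{proposition}\label{prop:angle}
Suppose Assumptions~\ref{as:convex} and \ref{as:bounded} hold, and let $v_i\in\Reg$ and $\epsilon>0$. There is an angle $\theta_i(\epsilon)\in[0,\pi/2)$ such that every $\g\in\partial f_i(\x)$ with $\x\notin\mathcal{C}_i(\epsilon)$ satisfies
\begin{equation}
  \|\g\|\ge\frac{\epsilon}{\delta_i(\epsilon)}
  \qquad\text{and}\qquad
  \angle(\g,\,\x-\x_i^*)\le\theta_i(\epsilon). \label{eq:angle}
\end{equation}
\end{proposition}

From now on, $\theta_i(\epsilon)$ may be \emph{any} angle in $[0,\pi/2)$ for which \eqref{eq:angle} holds. Put $\tilde R_i:=\|\x_i^*-\y[\infty]\|$ and
\[
  s^*(\epsilon):=\max_{v_i\in\Reg}\,\max\big\{\tilde R_i\sec\theta_i(\epsilon),\ \tilde R_i+\delta_i(\epsilon)\big\}.
\]
This is the quantity written $s^*(0,\epsilon)$ in \cite{KXS}. The main theorem reads as follows.

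\begin{theorem}[Convergence]\label{thm:main}
Suppose Assumptions~\ref{as:convex}--\ref{as:weights} hold. Under Algorithm~1 or Algorithm~2, and whatever the Byzantine nodes do, every $v_i\in\Reg$ satisfies
\[
  \limsup_{k\to\infty}\|\x_i[k]-\y[\infty]\|\le\inf_{\epsilon>0}s^*(\epsilon).
\]
\end{theorem}

Its companion \cite[Theorem~4.12]{KXS} places the true minimizer in the same ball. We derive it in Appendix~\ref{app:true} from the lemma that also drives Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:true}
Suppose Assumptions~\ref{as:convex} and \ref{as:bounded} hold. Then every solution $\x^*$ of \eqref{eq:problem} satisfies $\|\x^*-\y[\infty]\|\le\inf_{\epsilon>0}s^*(\epsilon)$.
\end{theorem}

\subsection{Proof of the Convergence Theorem}

For the rest of the paper we translate coordinates so that $\y[\infty]=\0$. Fix $\epsilon>0$ and $s>s^*(\epsilon)$, and abbreviate $\delta_i=\delta_i(\epsilon)$ and $\theta_i=\theta_i(\epsilon)$.

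\subsubsection{Subgradient Analysis}

\begin{lemma}\label{lem:out}
Suppose Assumptions~\ref{as:convex} and \ref{as:bounded} hold. Then there is $c>0$ such that
\begin{equation}
  \langle\g,\z\rangle\ge c\,\|\z\|
  \qquad\text{whenever } v_i\in\Reg,\ \|\z\|\ge s \text{ and } \g\in\partial f_i(\z). \label{eq:out}
\end{equation}
\end{lemma}

\begin{proof}
Let $\w:=\z-\x_i^*$ and $\lambda:=\|\w\|/\|\z\|$. Since $\|\z\|>\tilde R_i+\delta_i$ and $\|\x_i^*\|=\tilde R_i$, we have $\delta_i<\|\w\|\le2\|\z\|$. Thus $\z\notin\mathcal{C}_i(\epsilon)$ and $0<\lambda\le2$. Exchanging the lengths of two vectors does not change the distance between them:
\[
  \|\lambda^{-1}\w-\lambda\z\|^2=\|\z\|^2-2\langle\w,\z\rangle+\|\w\|^2=\|\z-\w\|^2=\tilde R_i^2 .
\]
The Cauchy--Schwarz inequality and \eqref{eq:angle} therefore give
\[
  \lambda\langle\g,\z\rangle
  \ge\lambda^{-1}\langle\g,\w\rangle-\tilde R_i\|\g\|
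  \ge\|\g\|\big(\|\z\|\cos\theta_i-\tilde R_i\big)
  \ge\frac{\epsilon}{\delta_i}\Big(\cos\theta_i-\frac{\tilde R_i}{s}\Big)\|\z\|,
\]
where the last bracket is positive because $s>\tilde R_i\sec\theta_i$. As $\lambda\le2$, we may take $c:=\min_{v_i\in\Reg}\frac{\epsilon}{2\delta_i}(\cos\theta_i-\tilde R_i/s)$.
\end{proof}

\subsubsection{Convergence Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:aux}, the tail $E[k]:=2\sum_{t\ge k}e[t]$ is finite and tends to zero. Define the potential
\[
  W[k]:=\max_{v_j\in\Reg}\|\x_j[k]\|+E[k].
\]
Let $\xi>0$, and choose $k_0$ so that $L^2\eta[k]\le cs$ and $L\eta[k]+E[k+1]\le\xi$ for all $k\ge k_0$. Fix $k\ge k_0$ and $v_i\in\Reg$, and write $\z=\z_i[k]$, $\x^+=\x_i[k+1]$ and $\eta=\eta[k]$.

By Lemma~\ref{lem:trim}, every state that passes the distance filter of $v_i$ lies in the ball with center $\y_i[k]$ and radius $\max_{v_j\in\Reg}\|\x_j[k]-\y_i[k]\|$. By convexity, so does $\z$. Since $\|\y_i[k]\|\le e[k]$,
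\begin{equation}
  \|\z\|\le\max_{v_j\in\Reg}\|\x_j[k]\|+2e[k]=W[k]-E[k+1]. \label{eq:filter}
\end{equation}

If $\|\z\|<s$, then $\|\x^+\|+E[k+1]\le s+L\eta+E[k+1]\le s+\xi$. If $\|\z\|\ge s$, then \eqref{eq:out} and $L^2\eta\le c\|\z\|$ give
\[
  \|\x^+\|^2\le\|\z\|^2-2c\eta\|\z\|+L^2\eta^2\le\|\z\|^2-c\eta\|\z\|.
\]
In this case, the inequality $2ab\le a^2+b^2$ and \eqref{eq:filter} yield
\[
  \|\x^+\|\le\frac{\|\x^+\|^2+\|\z\|^2}{2\|\z\|}\le\|\z\|-\frac{c\eta}{2}\le W[k]-E[k+1]-\frac{c\eta}{2}.
\]
Combining the two cases and maximizing over $v_i\in\Reg$, we obtain
\begin{equation}
  W[k+1]\le\max\Big\{s+\xi,\ W[k]-\frac c2\,\eta[k]\Big\}\qquad\text{for all }k\ge k_0. \label{eq:rec}
\end{equation}
By induction, $W[k]\le\max\big\{s+\xi,\ W[k_0]-\frac c2\sum_{t=k_0}^{k-1}\eta[t]\big\}$ for $k\ge k_0$. The sum diverges, so $\|\x_i[k]\|\le W[k]\le s+\xi$ for all large $k$. Since $\xi>0$, $s>s^*(\epsilon)$ and $\epsilon>0$ were arbitrary, the theorem follows.
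\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with the Original Proof}

Table~\ref{tab:compare} shows what becomes of the twelve statements behind the original proof. The first three rows are condensed versions of arguments in \cite{KXS}. The structural savings are in the last three.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Task & In \cite{KXS} & Here\\
\hline\hline
Auxiliary points & Proposition 4.6 & Proposition~\ref{prop:aux}\\
Distance filter & Lemma 4.9, Proposition 4.17 & Lemma~\ref{lem:trim} and \eqref{eq:filter}\\
Existence of $\theta_i$ & Proposition 4.10 & Proposition~\ref{prop:angle}\\
\hline
Descent outside the ball & Lemmas 4.14, 4.16, A.1 & Lemma~\ref{lem:out}\\
Invariance of the ball & Lemmas 4.13, 4.15 & not needed\\
Comparison sequence & Lemmas 4.18, 4.19, Proposition 4.20 & replaced by \eqref{eq:rec}\\
\hline
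\end{tabular}
\caption{The ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\subsection{Network Redundancy and Step-Sizes}

Robustness enters only through Proposition~\ref{prop:aux}, which is why $(2F+1)$-robustness suffices for both algorithms. The stronger condition for Algorithm~1 is used in \cite[Theorem~4.8]{KXS} to show that the states also reach consensus. That is a separate result, which we neither use nor reprove. Likewise, the potential $W$ never compares $\eta[k]$ with $e[k]$, so the step-sizes need not be monotone or have any particular form.

\subsection{Convergence Ball}

The proofs of Theorems~\ref{thm:main} and \ref{thm:true} use the condition $s>s^*(\epsilon)$ only to obtain \eqref{eq:out}. This suggests a radius that involves neither sublevel sets nor angles. Still with $\y[\infty]=\0$, let
\[
  \rho:=\sup\big\{\|\z\| : \langle\g,\z\rangle\le0\text{ for some }v_i\in\Reg\text{ and }\g\in\partial f_i(\z)\big\}.
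\]

\begin{proposition}
Under Assumptions~\ref{as:convex} and \ref{as:bounded}, we have $\rho\le\inf_{\epsilon>0}s^*(\epsilon)$. Moreover, Theorems~\ref{thm:main} and \ref{thm:true} remain true with $\rho$ in place of $\inf_{\epsilon>0}s^*(\epsilon)$.
\end{proposition}

\begin{proof}
The inequality follows from Lemma~\ref{lem:out}. For the rest, it suffices to prove \eqref{eq:out} for every $s>\rho$. Consider the pairs $(\bu,\g')$ with $\|\bu\|=1$ and $\g'\in\partial f_i(s\bu)$ for some $v_i\in\Reg$. They form a bounded set, which is closed because the subgradient inequality is preserved under limits. On this compact set $\langle\g',\bu\rangle$ is positive, so it has a minimum $c>0$. This gives \eqref{eq:out} for $\|\z\|=s$. If $\z=t\bu$ with $t>s$ and $\g\in\partial f_i(\z)$, pick $\g'\in\partial f_i(s\bu)$. Adding the subgradient inequalities at these two points gives $\langle\g,\bu\rangle\ge\langle\g',\bu\rangle\ge c$.
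\end{proof}

The gain can be arbitrarily large. Let $d=2$ and $M\ge1$, start all regular auxiliary points at $\0$ (so that they stay there), and give every regular node the function
\[
  f_i(\x)=\sqrt{(x^{(1)}-1)^2+M^2(x^{(2)})^2}.
\]
Then $\x_i^*=(1,0)$ and $\tilde R_i=1$. At $\z\ne\x_i^*$, the gradient is a positive multiple of $(z^{(1)}-1,\,M^2z^{(2)})$, so $\langle\g,\z\rangle\le0$ forces $\|\z\|^2\le z^{(1)}\le\|\z\|$. Hence $\rho=1$, attained at $\x_i^*$. Along the ray from $\x_i^*$ in direction $(M,1)$, however, the gradient has direction $(1,M)$. Thus $s^*(\epsilon)\ge\sec\theta_i(\epsilon)\ge(1+M^2)/(2M)$ for every $\epsilon>0$.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We gave a short proof of the convergence theorem of \cite{KXS}. Filtering increases the largest distance from the limiting auxiliary point by at most a summable amount, whereas outside any larger ball than the one in the theorem, the gradient steps reduce it by a non-summable amount. The proof covers both algorithms at once, allows general diminishing step-sizes, and leads to the sharper radius $\rho$. We have not determined for which networks and functions the adversaries can actually push the states out to distance $\rho$, and leave this question for future work.

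\appendix

\section{Proof of Proposition~\ref{prop:aux}}
\label{app:aux}

\begin{proof}
Let $n:=|\Reg|$ and fix a component $\ell$. Let $I[k]$ be the smallest interval containing the numbers $y_i^{(\ell)}[k]$, $v_i\in\Reg$, and let $D[k]$ be its length. By Lemma~\ref{lem:trim}, every number that a regular node keeps at time $k$ lies in $I[k]$, so $I[k+1]\subseteq I[k]$. We claim that
\begin{equation}
  D[k+n]\le(1-\omega^n/2)\,D[k]\qquad\text{for all }k. \label{eq:shrink}
\end{equation}
Given the claim, the nested intervals have summable lengths and shrink to a point $y^{(\ell)}[\infty]$, with $|y_i^{(\ell)}[k]-y^{(\ell)}[\infty]|\le D[k]$ for all $v_i\in\Reg$. Summing over $\ell$ and $k$ proves the proposition.

The claim is trivial if $D[k]=0$. Otherwise, shift and rescale so that $I[k]=[0,1]$, write $u_i[t]:=y_i^{(\ell)}[k+t]$, and consider the disjoint sets
\[
  \mathcal{S}_t:=\{v_i\in\Reg: u_i[t]<\omega^t/2\},\qquad
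  \mathcal{T}_t:=\{v_i\in\Reg: 1-u_i[t]<\omega^t/2\}.
\]
Suppose that at time $k+t$ a regular node $v_i$ keeps the number of some $v_j\in\Reg\setminus\mathcal{S}_t$. All kept numbers lie in $[0,1]$, so $u_i[t+1]\ge\omega u_j[t]\ge\omega^{t+1}/2$, that is, $v_i\notin\mathcal{S}_{t+1}$. The same holds for $\mathcal{T}_t$, by the symmetry $u\mapsto1-u$. Taking $j=i$ shows that $\mathcal{S}_{t+1}\subseteq\mathcal{S}_t$ and $\mathcal{T}_{t+1}\subseteq\mathcal{T}_t$.

If both sets are non-empty, then by robustness one of them, say $\mathcal{S}_t$, contains a node $v_i$ with at least $2F+1$ in-neighbors outside it. At least $F+1$ of these are regular, and their numbers exceed $u_i[t]$. Node $v_i$ discards at most $F$ numbers above its own, so it keeps one of them and leaves the set. Thus $|\mathcal{S}_t|+|\mathcal{T}_t|$, which is at most $n$ initially, decreases strictly for as long as both sets are non-empty. Hence $\mathcal{S}_n$ or $\mathcal{T}_n$ is empty, which gives \eqref{eq:shrink}.
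\end{proof}

\section{Proof of Proposition~\ref{prop:angle}}
\label{app:angle}

\begin{proof}
Let $\w:=\x-\x_i^*\ne\0$ and $t:=\epsilon/(f_i(\x)-f_i(\x_i^*))\in(0,1)$. By convexity $\x_i^*+t\w\in\mathcal{C}_i(\epsilon)$, so $t\|\w\|\le\delta_i(\epsilon)$. The subgradient inequality now gives
\[
  \langle\g,\w\rangle\ge f_i(\x)-f_i(\x_i^*)=\frac{\epsilon}{t}\ge\frac{\epsilon}{\delta_i(\epsilon)}\,\|\w\|.
\]
Hence $\epsilon/\delta_i(\epsilon)\le\|\g\|\le L$, and $\angle(\g,\w)\le\arccos\big(\epsilon/(L\delta_i(\epsilon))\big)<\pi/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:true}}
\label{app:true}

\begin{proof}
Take $\y[\infty]=\0$. If the bound fails, there are $\epsilon$ and $s$ with $s^*(\epsilon)<s<\|\x^*\|$. Let $\z:=s\x^*/\|\x^*\|$. For each $v_i\in\Reg$, choose $\g\in\partial f_i(\z)$ and apply \eqref{eq:out} to get
\[
  f_i(\x^*)-f_i(\z)\ge\langle\g,\x^*-\z\rangle\ge c\,(\|\x^*\|-s)>0.
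\]
So $\z$ is strictly better than $\x^*$ for every regular node, which contradicts the optimality of $\x^*$.
\end{proof}

\end{document}
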